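\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\phb}{\bar\varphi}
\newcommand{\TV}{\mathrm{TV}}

\title{When is the Poisson transform of a Markov chain lossless?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson transform treats the transitions of an unnormalised Markov chain
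as a Poisson point process, and its normalisation constants as a free function.
This is known to preserve the maximum of the likelihood. We determine when it
preserves the statistical experiment itself, in the sense of Le Cam. For a
positive transition density of H\"older smoothness $s$ on the $d$-dimensional
torus, the Poisson process is asymptotically equivalent to the chain, together
with an independent copy of its own design points, if and only if
\[
s>\max(d/2,\;d-2).
\]
Up to dimension four the threshold is half the dimension of the state space.
From dimension five on a second obstruction takes over, which comes from the
small displacements needed to link independent points into a path. Above the
threshold the chain is also equivalent to independent observations on any fixed
design close to its invariant law. The proof uses no Gaussian approximation.
Its main tools are a decomposition of a trajectory into $O(\log n)$ batches of
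conditionally independent observations, and an auxiliary variable that cancels
the unknown smooth part of the density.
\end{abstract}

Many models for sequences specify a transition density only up to a constant,
$p(y|x)\propto\exp\{f(y|x)\}$. A trajectory of length $n$ then carries $n$
unknown integrals. \citet{BC} proposed to regard the transitions
$(y_{t-1},y_t)$ as points of a Poisson process with log-intensity
$f(y|x)+\chi(x)$, and to estimate the function $\chi$ along with $f$. They
showed that this leaves the maximum likelihood estimate unchanged, and used it
to fit non-parametric spatial Markov chains with software written for
independent data.

The appeal of the transform is that it should lose no information. Agreement
between two maximisers does not settle this. A user who imports a test, a
confidence band or a lower bound from the Poisson model needs to know that the
two \emph{experiments} have the same risks. There is reason for doubt. In a
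trajectory every transition starts exactly where the previous one ends, while
in a Poisson process such coincidences never occur.

We answer the question in every dimension. The experiments are asymptotically
equivalent precisely when the smoothness exceeds
\[
s_\star=\max(d/2,\;d-2).
\]
Transitions live in a space of dimension $2d$, so $s_\star$ is always below
half the dimension of the sample space, the usual limit of Gaussian
approximations. The comparison therefore has to be made directly between the
two non-Gaussian experiments.

After a review of earlier work, Section~\ref{sec:main} states the results.
Section~\ref{sec:constr} builds the randomisations that turn one kind of data
into the other, and Section~\ref{sec:app} draws the consequence for spatial
Markov chains. The longer proofs are in the Appendix.

\section{Relation to earlier work}

The transform of \citet{BC} extends the multinomial-Poisson transform of
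\citet{Baker}. Its logistic approximation is the noise-contrastive estimator
of \citet{GH}, whose parametric asymptotics are studied by \citet{RC} for IID
data and by \citet{MC} for conditional models. These papers compare
estimators, whereas we compare experiments.

Asymptotic equivalence for non-parametric models begins with \citet{BL} and
\citet{Nussbaum}. \citet{BZ} show that these results fail at smoothness $1/2$,
and \citet{Reiss} treats multivariate Gaussian regression with smoothness
above half the dimension. For IID data on an interval, Poissonisation is
harmless at every positive smoothness \citep{LZ,RSH}. Our converse shows that
Markov chains behave differently.

The closest result for dependent data is that of \citet{GN}. They prove local
equivalence between scalar autoregression and regression, with a known
innovation density and smoothness above $5/2$. \citet{DR} prove local
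equivalence between a continuously observed diffusion and a Gaussian shift,
under a sufficient condition on the smoothness of the drift. Here the whole
transition density is unknown, it ranges over a fixed H\"older ball, and the
condition is necessary as well as sufficient.

Several ingredients are borrowed. We use stacks of pre-drawn moves, and the
freedom to read them in any order, as in \citet{DF} and \citet{Wilson}, and
the splitting of \citet{Nummelin}. Matching points one at a time so that the
unmatched ones remain a uniformly random subset is the idea of \citet{GGPW}.
Transporting mass scale by scale goes back to \citet{AKT}, and hiding a few
simulated observations among real ones to \citet{LZ}. Our marks are related in
spirit to the auxiliary variables of \citet{Moller}, which cancel an unknown
normalisation constant. Ours cancel an unknown local polynomial.

\section{The Poisson transform as an equivalence of experiments}\label{sec:main}

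\subsection{Background on Le Cam's distance}

Consider two families of laws $(P_\theta)$ and $(Q_\theta)$ with the same
parameter set. A \emph{randomisation} is a Markov kernel $A$ that does not
depend on $\theta$. The deficiency of the first family with respect to the
second is $\inf_A\sup_\theta\|AP_\theta-Q_\theta\|_{\TV}$, and Le Cam's
distance $\Delta$ is the larger of the two deficiencies \citep{LeCam}. For a
loss with values in $[0,1]$, any risk function attainable in one experiment is
attainable in the other up to $\Delta$.

\subsection{The model}

Let $\Omega=(\R/\mathbb Z)^d$, with the supremum distance. For $t>0$, the norm
$\|u\|_t$ is the largest of the supremum norms of the derivatives of order
less than $t$, and of the $(t-\lceil t\rceil+1)$-H\"older constants of the
derivatives of order $\lceil t\rceil-1$. Fix $s>0$ and $L>1$. Let $\Sigma$ be
the set of transition densities $p(y|x)$ on $\Omega$ with
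\[
p\ge 1/L,\qquad \|p\|_s\le L ,
\]
the norm being taken on $\Omega^2$. The invariant density $\pi=\pi_p$ satisfies
the same bounds. We write $\Cc_p$ for the law of $(y_1,\dots,y_n)$ when the
chain starts from $y_0=0$.

A \emph{design} $\xi$ is a finite list of points $x_i\in\Omega$, identified
with its counting measure. We write $\Rc_{p,\xi}$ for the law of independent
observations $y_i\sim p(\cdot|x_i)$. To replace a trajectory, a design has to
visit each region about as often as the chain does. For a signed measure $e$,
define the discrepancy
\[
|e|_m=\sup_{R}\frac{|e(R)|}{1+\sqrt{m|R|}},
\]
where $R$ ranges over boxes (products of arcs) and $|R|$ is the volume.
Densities are identified with measures. The condition $|\xi-n\pi|_n\le D$ says
that the count in every box is within about $D$ standard errors of its
stationary value.

\subsection{Equivalence above the threshold}

\begin{thm}\label{thm:design}
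Let $s>s_\star$. There are $\eta>0$, $C<\infty$ and randomisations
$A_\xi,B_\xi$, which depend on $(\xi,n,d,s,L)$ only, such that
\[
\|A_\xi\Rc_{p,\xi}-\Cc_p\|_{\TV}+\|B_\xi\Cc_p-\Rc_{p,\xi}\|_{\TV}\le Cn^{-\eta}
\]
for every $p\in\Sigma$ and every design with $|\xi-n\pi_p|_n\le n^\eta$.
\end{thm}
\begin{proof}
See Section~\ref{sec:assembly}.
\end{proof}

Now consider the Poisson process on $\Omega^2$ with intensity
\[
n\exp\{f(y|x)+\chi(x)\}=n\,\mu(x)\,p(y|x),\qquad
\mu(x)=e^{\chi(x)}\int e^{f(y|x)}\,dy .
\]
Call its law $\Pc_{p,\mu}$. Leaving $\chi$ free is the same as leaving $\mu$
free. Let $\Xc_\mu$ be the law of a Poisson process on $\Omega$ with intensity
$n\mu$, and put
\[
\Theta_n(\eta)=\{(p,\mu):\ p\in\Sigma,\ \mu\ge0,\ |n\mu-n\pi_p|_n\le n^\eta\}.
\]
Here $p$ ranges over all of $\Sigma$. The function $\mu$ need not be smooth,
and it may differ from $\pi_p$ by a growing number of standard errors.

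\begin{thm}\label{thm:poisson}
Let $s>s_\star$. For some $\eta>0$, Le Cam's distance between the experiments
$(\Pc_{p,\mu})$ and $(\Cc_p\otimes\Xc_\mu)$, indexed by $\Theta_n(\eta)$, is
$O(n^{-\eta})$.
\end{thm}
\begin{proof}
The Poisson process consists of a design $\xi\sim\Xc_\mu$ and, given $\xi$, of
data with law $\Rc_{p,\xi}$. Take $\eta$ to be half the exponent of
Theorem~\ref{thm:design}, which we may assume is at most one. By fact (D3) of
Appendix~\ref{app:prelim}, $\xi$ satisfies the hypothesis of that theorem with
probability $1-O(n^{-10})$. Keep $\xi$ and apply $A_\xi$ or $B_\xi$.
\end{proof}

The Poisson model thus splits into two independent parts. One is the original
chain. The other concerns only the extra parameter that the transform has
introduced.

\subsection{Failure at and below the threshold}

\begin{thm}\label{thm:converse}
Let $s\le s_\star$, and let $\Sigma_1=\{p\in\Sigma:\pi_p=1\}$. Then
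\[
\liminf_{n\to\infty}\ \inf_A\ \sup_{p\in\Sigma_1}\|A\Pc_{p,1}-\Cc_p\|_{\TV}>0 .
\]
Hence the conclusions of Theorems~\ref{thm:design} and~\ref{thm:poisson} hold
if and only if $s>\max(d/2,d-2)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

The two terms in $s_\star$ have a simple explanation. Linking $n$ independent
points into a path requires displacements of order $h=n^{-1/d}$. Even when
they have mean zero, these damp a feature of $p$ of width $\ell\ge h$ and
height $\ell^s$ by a fraction $(h/\ell)^2$. The damage can be detected when
\[
\sqrt n\;\ell^{s}\,(h/\ell)^2\gtrsim1 .
\]
Features wider than $n^{-1/(2d)}$, the spacing of the points in $\Omega^2$, can
be protected by moving several points in compensating ways. Narrower ones
cannot. The two ends of the range $n^{-1/d}\le\ell\le n^{-1/(2d)}$ give $d/2$
and $d-2$.

\section{Constructing the randomisations}\label{sec:constr}

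We convert both the chain and the regression data to a common form. A
\emph{pair} is a draw from $\pi_0(x)p(y|x)$, where $\pi_0$ is a known density
close to $\pi$. Throughout, $s>s_\star$. By decreasing $s$ and increasing $L$
we may assume $s<d$. Constants are uniform in $p$, and $n$ is large.

\subsection{Scales and notation}

Fix $\sigma$ with
\[
d-s<\sigma<\min(d/2,2),
\]
which is possible exactly because $s>s_\star$. Put $\sigma'=\min(\sigma,1)$,
and let $\kappa>0$ be a small constant. Until Section~\ref{sec:assembly} we
assume that
\begin{equation}\label{eq:pi0}
\pi_0\ge1/L,\qquad\|\pi_0\|_s\le L,\qquad|n\pi_0-n\pi|_n\le n^{\kappa/4},
\end{equation}
and that we hold a \emph{pilot} $\hat p\in\Sigma$ with
\begin{equation}\label{eq:pilot}
\|\hat p-p\|_\infty\le n^{-1/6},\qquad
\|\hat p-p\|_\sigma\le r:=n^{\kappa-(s-\sigma)/(2s+2d)} .
\end{equation}

For $m\le n$, let $h=h(m)$ and $\ell=\ell(m)$ be the smallest powers of two
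that are at least $(n^\kappa/m)^{1/d}$ and $(n^\kappa/m)^{1/(2d)}$. Put
\[
b=\ell/\log^2n,\qquad \tau=h/b,\qquad \eps=\ell^s\log^2n,\qquad
\zeta=\eps\tau^\sigma .
\]
There are $c_\star,C_\star>0$, independent of $\kappa$, such that for
$n^{1/4}\le m\le n$
\begin{equation}\label{eq:budget}
m\zeta^2+\ell^{-d}\eps^2+\ell^{2\sigma-d}r^2+mh^{2s}\le n^{C_\star\kappa-c_\star}.
\end{equation}
Indeed, up to factors $n^{O(\kappa)}$ the four terms are bounded by powers of
$m$ with exponents
\[
1-\frac{s+\sigma}d,\qquad \frac12-\frac sd,\qquad
\frac{d-2\sigma}{2d}-\frac{s-\sigma}{s+d},\qquad 1-\frac{2s}d .
\]
All are negative. For the third, this amounts to $s(d+2\sigma)>d^2$, which
follows from $(d-\sigma)(d+2\sigma)\ge d^2$.

We call a quantity \emph{small} if it is $O(n^{-c})$ for some $c>0$, and
\emph{negligible} if it is $O(n^{-10})$. An event holds \emph{with high
probability} if its complement has negligible probability. We choose $\kappa$
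so that the left side of \eqref{eq:budget} remains small after multiplication
by the factors $n^{O(\kappa)}$ met below.

Let $\ph$ be the centred tensor-product B-spline of a large even order $k_0$,
chosen after $\kappa$. For dyadic $g$ and $a$ in the grid of mesh $g$, put
$\ph_{g,a}(x)=\ph((x-a)/g)$, periodised, and let $\phb_{g,a}=g^{-d}\ph_{g,a}$ be
the corresponding probability density. We drop $g$ when it is clear. The
following facts are standard \citep{SF}.
\begin{itemize}
\item The weights $a\mapsto\ph_{g,a}(x)$ form a probability with barycentre $x$.
\item $\ph_{2g,c}=\sum_a\omega(a,c)\ph_{g,a}$, where $\omega(a,\cdot)$ is a
probability with barycentre $a$, supported within $Cg$ of $a$.
\item There is a finite combination $\psi$ of integer translates of $\ph$, with
coefficients summing to one, such that
\[
Q_gu=\sum_a\lambda_a(u)\ph_{g,a},\qquad
\lambda_a(u)=g^{-d}\int\psi\Big(\frac{x-a}g\Big)u(x)\,dx,
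\]
reproduces polynomials of degree less than $k_0$ locally. In particular
$\|Q_gu-u\|_\infty\le Cg^s\|u\|_s$.
\end{itemize}
Finally, $\|u\|_{\sigma,b}$ denotes the norm $\|\cdot\|_\sigma$ of
$x\mapsto u(bx)$.

\subsection{Moving points with little bias}

The first lemma transports one measure onto another while almost preserving
smooth functions, at every starting point. The measures may be discrete.

\begin{lem}\label{lem:coupling}
Let $h>0$ and $0<b\le1$. Let $\varpi>0$ satisfy
$|\log\varpi(x)-\log\varpi(x')|\le A(|x-x'|/b)^{\sigma'}$ for $|x-x'|\le b$.
Let $\alpha,\beta$ be probability measures on $\Omega$ such that
\[
|(\alpha-\varpi)(\ph_{g,a})|+|(\beta-\varpi)(\ph_{g,a})|
\le A\,\varpi(a)\,g^d(h/g)^\sigma
\]
for all dyadic $g\in[h,b]$ and all $a$. Then there is a Markov kernel $K$ with
$\beta K=\alpha$ and
\[
\|Ku-u\|_\infty\le C(h/b)^\sigma\log(2+b/h)\,\|u\|_{\sigma,b}
\]
for all $u$, where $C$ depends only on $A,d,\sigma,k_0$.
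\end{lem}
\begin{proof}
See Appendix~\ref{app:coupling}.
\end{proof}

\subsection{Cancelling the smooth part of the density}\label{sec:marks}

Moving a point blurs $p$. In high dimension the pilot is not accurate enough
to undo the blur. We therefore attach to each transition a \emph{mark}, made
from other observations, in such a way that the joint density depends on the
transition through an almost known factor.

Fix $m\in[n^{1/4},n]$ and cut $\Omega^2$ into cubes of side $\ell=\ell(m)$. A
\emph{group} for a cube $c$ consists of $k=\lceil\log^2n\rceil$ independent
pairs conditioned to lie in $c$.

\begin{lem}\label{lem:marks}
There are weights $\omega_c(z)$ with $\sum_c\omega_c(z)=1$, and bijections
$S_{c,z}$ of $c^k$, neither depending on $p$, with the following property.
Given $x$, draw $y\sim p(\cdot|x)$ and put $z=(x,y)$. Draw $c$ with probability
$\omega_c(z)$, take a fresh group $\bu$ for $c$, and put $w=(c,S_{c,z}\bu)$.
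The law of $(y,w)$ is within negligible total variation of a probability
density
\begin{equation}\label{eq:marked}
\tilde p(y,w|x)=F(w)\,W(z,w)\,\{1+\gamma(z,w)\}\,\{1+O(n^{-10})\}.
\end{equation}
The function $W>0$ does not depend on $p$, and
\[
|\partial_z^iW|\le C_i\,b^{-|i|}\,W\quad\text{for every multi-index }i,
\qquad \|\gamma(\cdot,w)\|_{\sigma,b}\le C\eps .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:marks}.
\end{proof}

The unknown factor $F$ does not involve $z$. If we move $z$ and keep $w$, the
only unknown function that is blurred is $\gamma$. To \emph{unmark} at $z$ is
to apply $S_{c,z}^{-1}$ and recover a group.

The groups are data too, and have to be given back. We keep a \emph{stock},
with a stack of independent groups for each cube. Call a sequence of triples
(observation, cube, group) \emph{clean} if each observation has its intended
law given the past, and each group is fresh given the past, the observation
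and the cube. Steps with no cube and no group are allowed. Suppose that a
procedure returns exactly as many groups for each cube as it took, in a clean
sequence, and that we put them in the vacated places in order of output. Then
the stock has its original law and is independent of the observations. This is
because a clean sequence can be generated by drawing the observations first,
and then reading groups from an independent stock.

\subsection{Converting one batch}

Fix $M\in[n^{1/4},n]$ and use the scales and marks associated with $M$. Let
$\vartheta$ be either the point mass at $0$ or the density $\phb_{h,0}$. A
\emph{card} at the site $a$ is a draw $(y,w)$ from
$\int\tilde p(y,w|a+x)\,\vartheta(dx)$.

\begin{lem}\label{lem:batch}
Let $m\asymp M$, and let the sites $a_1,\dots,a_m$ satisfy
$|\sum_i\delta_{a_i}*\vartheta-m\pi_0|_m\le Cn^{\kappa/4}$. With small error in
total variation,
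\begin{enumerate}
\item[(a)] $m$ independent pairs can be converted into independent cards at
these sites, each card taking from the stock one group for its cube;
\item[(b)] independent cards at these sites can be converted into a clean
sequence of $m$ pairs, each card returning one group for its cube.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:batch}.
\end{proof}

\subsection{Cutting a trajectory into batches}\label{sec:network}

In a trajectory each design point is the previous response, so there seems to
be no batch to which Lemma~\ref{lem:batch} applies. We create batches by
rounding the states to grids of different sizes.

Choose $\varrho\in(1,2)$ with $\varrho(1-1/L)<1$. Put $N=\lceil n^{1/4}\rceil$
and $T=n-\lceil4LN\rceil$. Let $J$ be the largest integer with
$\sum_{i=1}^{J}\lceil N\varrho^i\rceil\le T$. Define
\[
M_j=\lceil N\varrho^{J-j}\rceil\quad(1\le j\le J),\qquad
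M_0=T-\sum_{j=1}^{J-1}M_j,\qquad B_j=M_{j-1}-M_j .
\]
Then $J=O(\log n)$ and $M_{j-1}\asymp M_j\asymp B_j$. \emph{Level} $j$ has the
scales $h_j,b_j,\tau_j,\eps_j,\zeta_j$ and the marks associated with $M_j$. Its
set of \emph{nodes} $V_j$ is a copy of the grid of mesh $h_j$. The terminal set
$V_{J+1}$ is another copy of $V_J$.

Given a marked transition $(x,y,w)$, we \emph{round} $y$ to a node $a'\in V_i$
with probability proportional to
\begin{equation}\label{eq:round}
\lambda_{a'}\big(W(x,\cdot,w)\big)\,\ph_{a'}(y).
\end{equation}
These weights make the law of $y$ given $(x,w,a')$ almost equal to $\phb_{a'}$,
so that the node nearly screens off the past. A \emph{ticket} from $a\in V_j$ to
$V_i$ is the variable $(a',w)$ obtained by drawing $x\sim\phb_a$, then
$(y,w)\sim\tilde p(\cdot|x)$ with the marks of level $j$, and rounding $y$ to
$V_i$.

For each $j\le J$, draw $B_j$ independent nodes of $V_j$ with probabilities
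$h_j^d\lambda_a(\pi_0)$, and let $K_j(a)$ be the number of times $a$ is drawn.
Give each $a\in V_j$ an infinite stack of independent tickets. The first
$K_j(a)$ are \emph{return tickets}, to $V_1$. The rest are \emph{forward
tickets}, to $V_{j+1}$. Draw also $N$ independent uniform \emph{starts} in
$V_1$. The stacks can be read in two ways.

\emph{Sequentially.} Release a walker from each start, one after another. A
walker uses the top unused ticket at its node, and continues until it reaches
$V_{J+1}$.

\emph{In batches.} Turn over the return tickets, one level at a time. Let
$A_1(a)$ count the return tickets and starts that point to $a$. For
$j=1,\dots,J$, turn over the first $X_j(a)=(A_j(a)-K_j(a))_+$ forward tickets
at each $a\in V_j$, and let $A_{j+1}$ count their destinations.

Within each of these $2J$ batches, the tickets are independent given the
earlier batches. For a measure $X$ on a grid, write
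$X^\natural=\sum_aX(a)\phb_a$.

\begin{lem}\label{lem:network}
With high probability, for every $j\le J$, the measure $X_j$ has mass $M_j$ and
\[
|K_j^\natural-B_j\pi_0|_{B_j}+|X_j^\natural-M_j\pi_0|_{M_j}\le Cn^{\kappa/4},
\]
and the walkers use exactly the $T$ tickets that are turned over in batches.
\end{lem}
\begin{proof}
See Appendix~\ref{app:network}.
\end{proof}

\begin{lem}\label{lem:chain}
Fix any starting point. With small error in total variation,
\begin{enumerate}
\item[(a)] $n$ steps of the chain can be converted into the starts and the
tickets used by the walkers, each ticket taking one group from the stock;
\item[(b)] these starts and tickets can be converted into a clean sequence of
$n$ steps of the chain, each ticket returning its group.
\end{enumerate}
Moreover, a ticket from $a\in V_j$ and a card at $a$ (with
$\vartheta=\phb_{h_j,0}$) can each be converted into the other, with a density
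that is correct up to a factor $1+O(\zeta_j)$. A ticket $(a',w)$ becomes a card
by drawing $y\sim\phb_{a'}$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

\subsection{Putting the pieces together}\label{sec:assembly}

\begin{prop}\label{prop:block}
Assume \eqref{eq:pi0}, and suppose that we hold an independent auxiliary sample
of at least $n\log^3n$ pairs. Each of the following can be converted into $n$
independent pairs, and conversely:
\begin{enumerate}
\item[(i)] $n$ steps of the chain from a given starting point;
\item[(ii)] regression data on a design of $n$ points with
$|\xi-n\pi_0|_n\le n^{\kappa/4}$.
\end{enumerate}
The conversion also returns an auxiliary sample of the original size. The
joint law of the two outputs is within small total variation of the product of
their intended laws.
\end{prop}
\begin{proof}
Set aside $n$ auxiliary pairs, which are never altered. A kernel estimator of
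$\pi_0p$ based on them has uniform error $O\{(\log n/n)^{s/(2s+2d)}\}$ with high
probability. Choose $\hat p\in\Sigma$ with $\pi_0\hat p$ nearly closest to it.
The inequality
$\|u\|_\sigma\le C\|u\|_\infty^{1-\sigma/s}\|u\|_s^{\sigma/s}$ and $s>d/2$
give \eqref{eq:pilot}. We condition on these $n$ pairs.

Suppose first that the stock is infinite. For (ii), marking the observations
turns them into cards with $\vartheta=\delta_0$, and unmarking reverses this,
so Lemma~\ref{lem:batch} applies.

For (i), convert the chain into tickets by Lemma~\ref{lem:chain}(a), and sort
them into batches by Lemma~\ref{lem:network}. Turn the tickets into cards, at a
small cost since $\sum_jM_j\zeta_j^2$ is small. Apply Lemma~\ref{lem:batch}(b)
to each batch in turn, conditionally on all earlier tickets and outputs. Draw
the missing $n-T=O(n^{1/4})$ pairs from $\pi_0\hat p$, which costs
$O(n^{-1/24})$.

In the other direction, produce the batches in turn from fresh pairs, using
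Lemma~\ref{lem:batch}(a) and turning cards into tickets. Then apply
Lemma~\ref{lem:chain}(b). In all cases there are $O(\log n)$ small errors, and
the stock is restored as in Section~\ref{sec:marks}.

To obtain a finite stock, allot $CkM_j$ auxiliary pairs to level $j$ (or $Ckn$
pairs in case (ii)) and condition on the cubes that contain them. Their
positions then form independent groups. In a batch, the number of cards with a
given cube is a sum of independent indicators with mean $O(M_j\ell_j^{2d})$,
and $M_j\ell_j^{2d}\asymp n^\kappa$. For large $C$, Chernoff's bound shows that
with high probability no stack runs out.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Among the densities with $\pi_0\ge1/L$ and $\|\pi_0\|_s\le L$, fix a countable
uniformly dense family. Choose its first member with
$|\xi-n\pi_0|_n\le2n^\eta$. One exists because $\pi_p$ satisfies the bound with
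$n^\eta$. Then $|n\pi_0-n\pi|_n\le3n^\eta$. We show that the chain and the
regression data are both equivalent to $n$ pairs.

\emph{A first auxiliary sample.} From any of the three kinds of data, a
histogram estimates $p$ with uniform error $n^{-\omega}$ with high probability,
for some $\omega>0$. Simulate $\lceil n^\omega\rceil$ pairs from this estimate.
Given the data, their law is within $O(n^{-\omega/2})$ of that of true pairs. We
may therefore treat them as true pairs, independent of the data.

\emph{Blocks.} Divide the data into $O(\log^4n)$ blocks with sizes
\[
n_i\ge n^{\omega/2},\qquad n_i\log^3n\le n^\omega+n_1+\dots+n_{i-1}.
\]
A design is divided uniformly at random. If $\eta<\omega\kappa/8$, then by fact
(D3) of Appendix~\ref{app:prelim} each block satisfies the hypotheses of
Proposition~\ref{prop:block}, with $n_i$ in place of $n$.

To produce pairs, treat the blocks in the order $i=1,2,\dots$, adding each
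output to the auxiliary sample. For the chain we leave gaps of
$\lceil\log^2n\rceil$ steps between blocks. Since $p\ge1/L$, the blocks are
then independent up to a negligible error, and the first auxiliary sample more
than makes up for the gaps. To start from pairs, treat the blocks in the
reverse order. The auxiliary sample then includes the pairs not yet converted,
and each piece of trajectory starts where the previous one ended. The total
error is small.

\emph{Sample size.} The design has $n+O(n^{1/2+\eta})$ points, so we must be
able to add $O(n^{1/2+\eta})$ pairs to a sample. Estimate $p$ from the first
half, and insert pairs simulated from the estimate at uniformly random
positions in the second half. Let $\iota_t$ be the fraction of inserted pairs
among the last $t$ positions. Given the earlier pairs and which of them were
inserted, the next pair has the correct density up to a factor
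$1+O(\iota_tn^{-\omega})$. The hypergeometric law gives
$\sum_t\E\iota_t^2=O(n^{2\eta}+\log n)$. By \eqref{eq:chainrule} the error is
small. Decreasing $\eta$ if necessary completes the proof.
\end{proof}

\section{Application to spatial Markov chains}\label{sec:app}

The motivating examples of \citet{BC} are chains in dimension two, where the
threshold is $s_\star=1$. For positive periodic kernels, any smoothness above
Lipschitz thus suffices. Le Cam's distance can only decrease on a subset of the
parameter set, so the same holds for every submodel of $\Sigma$, for instance
one in which $f(y|x)$ is the sum of a smooth spatial term and a smooth
interaction term.

The next result makes precise the statement that the normalisation function
can be estimated for free.

\begin{cor}
Let $s>s_\star$ and let $\eta$ be as in Theorem~\ref{thm:poisson}. Fix a
density $\mu_0$, and let $\Sigma_0$ be any set of $p$ with
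$(p,\mu_0)\in\Theta_n(\eta)$. Consider a decision problem about $p\in\Sigma_0$
with loss in $[0,1]$. The minimax risks in the following experiments differ by
$O(n^{-\eta})$:
\begin{enumerate}
\item[(a)] the Markov chain;
\item[(b)] the Poisson process with
$\chi(x)=\log\mu_0(x)-\log\int e^{f(y|x)}dy$;
\item[(c)] the Poisson process with $\chi$ unknown, subject to
$(p,\mu)\in\Theta_n(\eta)$.
\end{enumerate}
\end{cor}
\begin{proof}
Since $\Xc_{\mu_0}$ does not depend on $p$, Theorem~\ref{thm:poisson} shows that
(a) and (b) are equivalent. The risk in (c) is at least that in (b), which is a
submodel. It is at most that in (a), up to $O(n^{-\eta})$, because the chain can
be simulated from (c).
\end{proof}

\section{Discussion}

For IID data, replacing a sample by a Poisson process changes only the number
of points. For a Markov chain it also removes $n$ exact coincidences. We have
shown that these carry no asymptotic information when $s>\max(d/2,d-2)$, and
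that otherwise they cannot be recreated.

The results have limits. We work on the torus, with densities bounded away
from zero. A boundary obstructs displacements of mean zero, and we do not know
whether it changes the threshold. The exponent $\eta$ has not been optimised.
The randomisations serve to transfer procedures and bounds between the two
models, and are not proposed as practical algorithms. In particular, a
procedure built for Poisson data inherits its guarantees when it is applied to
the randomised trajectory, and not necessarily when it is applied to the raw
transitions.

\appendix

\section{Elementary facts used in the proofs}\label{app:prelim}

\paragraph{Chain rule.}
We compare an actual process with an intended one. A step has \emph{relative
error} $\delta=o(1)$ if the two conditional densities given the past have
ratio $1+O(\delta)$. Suppose that step $t$ has relative error $\delta_t$ as long
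as the past stays in a good set, and put $\delta_t=0$ afterwards. The chain rule
for the Kullback--Leibler divergence and Pinsker's inequality give
\begin{equation}\label{eq:chainrule}
\text{total variation}\le\mathbb P(\text{leaving the good set})
+C\Big(\E\sum_t\delta_t^2\Big)^{1/2},
\end{equation}
where the right side may be computed under either process. The past may include
variables that are not output: in the intended process, give them the
conditional law that they have in the actual one. Relative errors are preserved
by averaging and by randomisation.

\paragraph{Local averages.}
Let $h\le b$. Let $\nu_0$ be a probability with barycentre $x$, supported within
$Ch$ of $x$, and let $\nu$ be a probability with
$d\nu/d\nu_0=1+O\{(h/b)^{\sigma'}\}$. Since $\sigma<2$ and $2\sigma'\ge\sigma$,
Taylor's formula gives
\begin{equation}\label{eq:avg}
|\nu(u)-u(x)|\le C(h/b)^\sigma\|u\|_{\sigma,b}.
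\end{equation}

\paragraph{Discrepancy.}
A \emph{bump at scale $g$} is a function supported in a ball of radius $Cg$
whose derivatives of order $i\le d+2$ are $O(g^{-i})$. Write
$eP(y)=\int e(dx)p(y|x)$.

\begin{enumerate}
\item[(D1)] For a bump $u$ at scale $g\ge m^{-1/d}$, we have
$|e(u)|\le C|e|_m(mg^d)^{1/2}$.

Indeed, $u$ is an integral of indicators of boxes of volume $O(g^d)$ against
$\partial_1\cdots\partial_du$, which has bounded integral in absolute value.

\item[(D2)] If $e$ has total variation $O(m)$, then
$\|eP\|_\infty\le C(1+|e|_m)\sqrt m$.

Telescope $u=p(y|\cdot)$ through the $Q_gu$, down to $g\asymp m^{-1/d}$. Each
$Q_gu-Q_{2g}u$ is $g^s$ times a sum of $g^{-d}$ bumps, so it contributes
$Cg^{s-d/2}|e|_m\sqrt m$. This is summable because $s>d/2$. The remainder
contributes $O(m^{1-s/d})$.

\item[(D3)] Let $m=O(n)$. Let $\xi$ be a sum of $m$ random probability measures
that are independent, or sampled without replacement from a list, or let $\xi$
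be a Poisson process. If $|\E\xi-q|_m\le D$ for a function $0\le q\le Cm$, then
$|\xi-q|_m\le C(D+\log n)$ with high probability.

Apply Bernstein's inequality to the boxes with corners on a grid of mesh $1/n$,
and enclose any other box between two of these.
\end{enumerate}

\section{Proofs of the lemmas}

\subsection{The coupling (Lemma~\ref{lem:coupling})}\label{app:coupling}

Let $M$ be a large power of four. The symbols $\theta,\theta'$ denote quantities
that tend to zero as $M\to\infty$, and constants do not depend on $M$ until the
last paragraph. If $h/b$ is bounded below, take $K(x,\cdot)=\alpha$. Otherwise
let $g$ range over the dyadic numbers between $g_-\asymp Mh$ and
$g_+\asymp b/M$.

\emph{Kernels that preserve barycentres.} Let $u$ be a bump at scale $g$ near
$a$. Replace $u$ by $\sum_cu(c)\ph_{g/\sqrt M,c}$ and use the hypothesis at scale
$g/\sqrt M$. This gives
\[
\alpha(u)=\varpi(a)\Big\{\int u+O(\theta g^d)\Big\}.
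\]
Apply this to $\ph_{g,a}$ times the monomials of degree at most two in
$(x-a)/g$. The resulting moment matrix is close to a fixed invertible one. We
can therefore multiply $\ph_{g,a}\alpha$ by an affine function to obtain a
probability $\Lambda_{g,a}$ with barycentre $a$ and
\[
\frac{d\Lambda_{g,a}}{d\alpha}=\{1+O(\theta)\}\frac{\ph_{g,a}}{\varpi(a)g^d}.
\]
Put $H_g(x,\cdot)=\sum_a\ph_{g,a}(x)\Lambda_{g,a}$. This probability has
barycentre $x$ and is supported within $Cg$ of $x$. Its density with respect to
$\alpha$ is at least $c/\{\varpi(x)g^d\}$ within distance $g$ of $x$. Moreover
$d(\beta H_g)/d\alpha=1+O(\theta)$.

\emph{A first approximation.} Let
\[
K^0(x,\cdot)=\sum_g\rho_gH_g(x,\cdot)+\rho_{g_+}\alpha ,
\]
where $\rho_g$ is proportional to $(g_-/g)^\sigma$ and the weights sum to one.
The error $e=\alpha-\beta K^0=\sum_f\rho_f(\alpha-\beta H_f)$ has mass zero and
$|de/d\alpha|\le C\theta$. For $f<g$, the function $H_f\ph_{g,a}-\ph_{g,a}$ is
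$O\{(f/g)^2\}$ and is supported within $Cg$ of $a$. Writing $f=2^{-i}g$, we
obtain
\begin{equation}\label{eq:coef}
\frac{|e(\ph_{g,a})|}{\varpi(a)g^d}
\le C\rho_g\Big\{M^{-\sigma}+\sum_{i\in\mathbb Z}2^{\sigma i}\min(\theta,4^{-i})\Big\}
\le\theta'\rho_g .
\end{equation}
The series is $O(\theta^{1-\sigma/2})$ because $0<\sigma<2$.

\emph{Decomposing the error.} We have
\begin{align*}
e-eH_{g_-}&=\sum_a\big\{\ph_{g_-,a}e-(\ph_{g_-,a}e)H_{g_-}\big\},\\
eH_g-eH_{2g}&=\sum_ae(\ph_{g,a})\Big\{\Lambda_{g,a}-\sum_c\omega(a,c)\Lambda_{2g,c}\Big\}.
\end{align*}
Fix a large power of two $C_0$, and sum these identities to get
\[
e=\sum_{g<g_+/C_0}\ \sum_ae_{g,a}+e_+,\qquad e_+=eH_{g_+/C_0}.
\]
Each $e_{g,a}$ has zero mass and zero first moment, and is supported within $Cg$
of $a$. By \eqref{eq:coef} and the bound on $de/d\alpha$, its density with
respect to $\alpha$ is $O(\theta'\rho_g)$. The measure $e_+$ has zero mass and
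density $O(\theta'\rho_{g_+})$.

\emph{The kernel.} Define
\[
K(x,\cdot)=K^0(x,\cdot)+\sum_{g,a}\frac{\ph_{g,a}(x)}{\beta(\ph_{g,a})}\,e_{g,a}+e_+ .
\]
It has total mass one, and $\beta K=\alpha$. The corrections at scale $g$ are
supported within $C_0g$ of $x$ and have density
$O[\theta'\rho_g/\{\varpi(x)g^d\}]$. For large $M$ they are dominated by
$\rho_{C_0g}H_{C_0g}(x,\cdot)$, and $e_+$ is dominated by $\rho_{g_+}\alpha$.
Hence $K\ge0$.

Now fix $M$. By Taylor's formula, the terms at scale $g$ contribute at most
$C\rho_g(g/b)^\sigma\|u\|_{\sigma,b}\le C(h/b)^\sigma\|u\|_{\sigma,b}$ to
$Ku(x)-u(x)$. The two global terms contribute $C\rho_{g_+}\|u\|_\infty$, which
is of the same order. There are $O\{\log(b/h)\}$ scales. \qed

\subsection{The marks (Lemma~\ref{lem:marks})}\label{app:marks}

Let $\omega_c$ be the indicator of $c$ convolved with the periodised probability
density proportional to $\prod_i\operatorname{sech}(z_i/b)$. Then
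$\sum_c\omega_c=1$ and $|\partial^i\omega_c|\le C_ib^{-|i|}\omega_c$. Since
$\ell/b=\log^2n$, with high probability the centre of the chosen cube is within
$\ell$ of $z$.

Rescale so that $c=[-\frac12,\frac12]^{2d}$. Let $\Phi$ be the vector of
monomials of degrees $1,\dots,\lceil s\rceil$, multiplied by a smooth cut-off
that equals one on $[-1,1]^{2d}$. On that set Taylor's formula gives
\[
\log p=\text{const}+\theta\cdot\Phi+R,\qquad
\log(\pi_0p)=\text{const}+(\theta+\theta_0)\cdot\Phi+R'.
\]
The vectors $\theta,\theta_0$ are bounded, $\theta_0$ is known, and the
remainders have norm $O(\ell^s)$ for $\|\cdot\|_\sigma$ in the rescaled
variable. We cut $R$ off in the same way.

We displace the group so that its statistic $T(\bu)=\sum_j\Phi(u_j)$ absorbs
$\Phi(z)$. Let $\chi_0\ge0$ be a nonzero smooth function supported in the
interior of $c$, and put
\[
G(\bu)=\frac1k\sum_{j=1}^k\chi_0(u_j)\,\nabla\Phi(u_j)\nabla\Phi(u_j)^{\top}.
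\]
A non-constant polynomial has a nonzero gradient, so $\E G\ge4c_0I$ for a known
$c_0>0$. By Hoeffding's inequality, $G\ge3c_0I$ with high probability. Let
$\Gamma$ be a smooth matrix function with $\Gamma(G)=G^{-1}$ for $G\ge c_0I$.
For a bounded vector $v$, let $S_v$ be the time-one map of the flow
\[
\dot u_j=\frac1k\,\chi_0(u_j)\,\nabla\Phi(u_j)^{\top}\,\Gamma(G(\bu))\,v ,
\qquad j=1,\dots,k .
\]
It is a diffeomorphism of $c^k$ with inverse $S_{-v}$. We take
$S_{c,z}=S_{\Phi(z)}$.

With the maximum norm on $\bu$, the vector field and each of its derivatives in
$(\bu,v)$ are $O(1/k)$. Its divergence and the derivatives of its divergence are
therefore $O(1)$. It follows that the coordinates of $S_{-v}\bv$, and the
logarithm of its Jacobian $\mathcal J(\bv,v)$, have bounded derivatives of every
order in $v$. Along the flow $G$ changes by $O(1/k)$, and $\dot T=v$ as long as
$G\ge c_0I$.

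With high probability $\bv=S_{c,z}\bu$ satisfies $G(\bv)\ge2c_0I$, and we keep
only such marks. For them $T(\bu)=T(\bv)-\Phi(z)$. When $z\in[-1,1]^{2d}$, the
density of $(y,c,\bv)$ is thus a constant depending on $c$ times
\[
e^{(\theta+\theta_0)\cdot T(\bv)}\ \times\
\omega_c(z)\,e^{-\theta_0\cdot\Phi(z)}\,\mathcal J(\bv,\Phi(z))\ \times\
\exp\Big\{R(z)+\sum_jR'(u_j)\Big\},
\]
where $\bu=S_{-\Phi(z)}\bv$. The term $\theta\cdot\Phi(z)$ has cancelled. The
three factors are $F$ (with the constant), $W$ and $1+\gamma$. They satisfy the
stated bounds, since $k\ell^s=O(\eps)$.

Use the same formula for all other $z$. Its integral over $\bv$ is
$O\{\omega_c(z)\}$, so this changes the law by a negligible amount. Normalising
gives the last factor in \eqref{eq:marked}. \qed

\medskip
From now on we treat marking as producing exactly $\tilde p$, which adds a
negligible error at each step. Factors $1+O(n^{-10})$ are absorbed in the other
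error terms.

\subsection{One batch (Lemma~\ref{lem:batch})}\label{app:batch}

Let $\bar W$ be the convolution of $W$ with $\vartheta$ in the variable $x$. By
\eqref{eq:avg}, a card at $a$ has density
\begin{equation}\label{eq:card}
F(w)\,\bar W(a,y,w)\,\{1+\gamma(a,y,w)+O(\zeta)\}.
\end{equation}

We treat one site at a time. Suppose that $m'$ sites remain, let $\nu$ be the
uniform law on them, and put $h'=h(m')$. It is enough to convert one pair into a
card at a site drawn from $\nu$, and conversely. The remaining sites form a
uniformly random subset, under the intended law in (a) and under the actual law
in (b). By (D3) and (D1), with high probability we have at every step
\begin{equation}\label{eq:regular}
|(\nu*\vartheta-\pi_0)(u)|=o(1)\,g^d(h'/g)^{d/2}
\end{equation}
for all bumps $u$ at scales $g\ge h'$.

Put $g_1=\ell n^{-\kappa}$, and let $\Upsilon$ be a smooth, symmetric, compactly
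supported kernel of order $k_0$ and bandwidth $g_1$. We pass through the
intermediate law
\[
\nu_1=\begin{cases}
\pi_0+(\nu*\vartheta-\pi_0)*\Upsilon&\text{if }h'\le g_1,\\
\nu*\vartheta&\text{if }h'>g_1.
\end{cases}
\]
In (a) we move $x$ from $\pi_0$ to $\nu_1$ (the coarse move), mark, and move to
$\nu$ (the fine move). In (b) we make the fine move, unmark, and make the coarse
move.

\emph{The coarse move.} Suppose $h'\le g_1$ and put $t=(h'/g_1)^{d/2}$. By
\eqref{eq:regular}, $\|\nu_1-\pi_0\|_\infty=o(t)$. Hence
$\nu_1=(1-t)\pi_0+t\nu_2$ for a probability density $\nu_2$, and
$|(\nu_2-\pi_0)(\ph_{g,a})|\le g^d(g_1/g)^{d/2}$ for $g\ge g_1$. Since
$\sigma<d/2$, Lemma~\ref{lem:coupling} applies to $\pi_0$ and $\nu_2$, in either
order, with $\varpi=\pi_0$ and scales $(g_1,1)$. Mix its kernel with the
identity, with weights $t$ and $1-t$. If $h'>g_1$, apply the lemma directly to
$\pi_0$ and $\nu_1$ with scales $(h',1)$. In both cases we obtain a kernel $K$
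that takes the target law to the source law, with
$\|Ku-u\|_\infty\le B\|u\|_\sigma$ and
\[
B=C\log n\times\begin{cases}(h'/g_1)^{d/2}g_1^\sigma&\text{if }h'\le g_1,\\
h'^{\,\sigma}&\text{if }h'>g_1.\end{cases}
\]
Given $x$, draw $x'$ from the reversal of $K$. Then $x'$ has the target law, and
$y$ given $x'$ has density $Kp(y|x')=\int K(x',dx)p(y|x)$. With probability
$\iota=\min(1,CB)$, replace $y$ by a draw from
$\{\hat p-(1-\iota)K\hat p\}(\cdot|x')/\iota$. This is a probability density if
$C$ is large. The density of the result is
\[
\hat p+(1-\iota)K(p-\hat p)=p+O(Br).
\]

\emph{The fine move when $h'\le g_1$.} Fix $(y,w)$, and regard $W$, $\bar W$ and
$\gamma$ as functions of $x$. The measures $\bar W\nu$ and $W\nu_1$ are known.
Their masses differ by $(\nu*\vartheta-\pi_0)(W-W*\Upsilon)$. In relative terms
this is $O\{(g_1/b)^{k_0}\}$, which is negligible for large $k_0$.

For $h'\le g\le b$, the function $W\ph_{g,a}/W(a)$ is a bump at scale $g$, and
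\[
\nu(\bar W\ph_{g,a})=(\nu*\vartheta)(W\ph_{g,a})+O\{W(a)g^d(h/g)^2\}.
\]
The bound \eqref{eq:regular} also holds with $\nu_1$ in place of
$\nu*\vartheta$. After normalisation, the two measures therefore satisfy the
hypothesis of Lemma~\ref{lem:coupling}, with $\varpi\propto W\pi_0$ and scales
$(h',b)$. Let $K$ take the target measure to the source measure. Move the first
coordinate by the reversal of $K$, and keep $(y,w)$. By \eqref{eq:marked} and
\eqref{eq:card}, the output has the intended density, except that $\gamma$ is
replaced by $K\gamma+O(\zeta)$. The relative error is
$\eps(h'/b)^\sigma\log n$.

\emph{The fine move when $h'>g_1$.} In (a), draw the site from its conditional
law given $x\sim\nu*\vartheta$, and forget $x$. This is exact. In (b), given a
card at $a$, draw $x$ from the law proportional to
$W(x,y,w)\,\vartheta(dx-a)$. The relative error is $\eps$.

\emph{Total error.} There are $O(n^\kappa g_1^{-d})$ steps with $h'>g_1$.
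Summing over $m'$, and using $2\sigma<d$, the squared relative errors total at
most
\[
n^{O(\kappa)}\big(\ell^{2\sigma-d}r^2+M\zeta^2+\ell^{-d}\eps^2\big),
\]
where the constant in the exponent depends only on $d$. We conclude by
\eqref{eq:budget} and \eqref{eq:chainrule}. In (b), unmarking a draw from
$\tilde p$ gives a fresh group, and the coarse move does not involve that group.
The intended sequence is therefore clean. \qed

\subsection{Tickets and cards}\label{app:tickets}

We prove the last assertion of Lemma~\ref{lem:chain} now, because
Lemma~\ref{lem:network} uses it. A ticket from level $j$ points to level $1$ or
$j+1$. In both cases each of the scales $h,b,\tau,\eps,\zeta$ of the destination
is at most a constant times that of level $j$. Let $h'$ be the mesh of the
destination.

The normaliser in \eqref{eq:round} is $Q_{h'}W=W\{1+O(\tau_j^{k_0})\}$, and the
error is negligible for large $k_0$. The variables that define a ticket from $a$
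thus have joint density
\begin{equation}\label{eq:joint}
\phb_a(x)\,\ph_{a'}(y)\,F(w)\,\lambda_{a'}\big(W(x,\cdot,w)\big)\,\{1+\gamma(x,y,w)\}.
\end{equation}
Moving $x$ or $a'$ by $O(h_j)$ changes the factor $\lambda_{a'}(W(x,\cdot,w))$ by
a factor $1+O(\tau_j)$. By \eqref{eq:avg}, the ticket has density
\begin{equation}\label{eq:ticket}
h'^{\,d}\,F(w)\,\lambda_{a'}\big(\bar W(a,\cdot,w)\big)\,\{1+\gamma(a,a',w)+O(\zeta_j)\}.
\end{equation}
Multiply by $\phb_{a'}(y)$, sum over $a'$ and use \eqref{eq:avg} again. The
result is \eqref{eq:card}. Conversely, given a card, draw $a'$ with probability
proportional to $\lambda_{a'}(\bar W(a,\cdot,w))\ph_{a'}(y)$ and forget $y$.
Integrating \eqref{eq:card} gives \eqref{eq:ticket}.

\subsection{The two readings of the stacks (Lemma~\ref{lem:network})}\label{app:network}

Put $D=n^{\kappa/4}$. All statements hold with high probability. We have
$\E K_j^\natural=B_jQ_{h_j}\pi_0$. By \eqref{eq:pi0}, \eqref{eq:budget} and (D3),
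\[
|K_j^\natural-B_j\pi|_{M_j}\le CD .
\]
By Appendix~\ref{app:tickets}, a ticket from $a\in V_j$ satisfies
$\E\phb_{a'}=\phb_aP+O(\zeta_j)$, and $M_j\zeta_j\le\sqrt{M_j}$.

We show by induction on $j$ that $A_j(a)>K_j(a)$ at every node, and that
$E_j=X_j^\natural-M_j\pi$ satisfies $|E_j|_{M_j}\le CD$. Assume this for the
levels below $j$, so that $A_j$ has mass $M_{j-1}$.

By \eqref{eq:round}, a ticket from $a_0$ points to $a\in V_j$ with probability
$\{1+o(1)\}h_j^d\,\phb_{a_0}P(a)$. By (D2), applied to $E_{j-1}$ or, when $j=1$,
to the measures $K_i^\natural-B_i\pi$, the conditional mean of $A_j(a)$ is
$\{1+o(1)\}M_{j-1}\pi(a)h_j^d$. Condition \eqref{eq:pi0} implies
$\|\pi_0-\pi\|_\infty=o(1)$, so the mean of $K_j(a)$ is
$\{1+o(1)\}B_j\pi(a)h_j^d$. Both means are of order $n^\kappa$, and
$B_j/M_{j-1}$ is bounded away from one. Chernoff's bound gives $A_j(a)>K_j(a)$.
Hence $X_j=A_j-K_j$, and its mass is $M_j$.

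Put $R_1=E_1$ and, for $j>1$,
\[
R_j=E_j-E_{j-1}P=(A_j^\natural-X_{j-1}^\natural P)-(K_j^\natural-B_j\pi).
\]
By (D3), $|R_j|_{M_j}\le CD$, with a constant that does not depend on the
induction hypothesis. The same holds for $R_1$. Indeed, by (D2) the conditional
mean of $A_1^\natural$ differs from $M_0\pi$ by
$O(N+D\sum_i\sqrt{M_i})=O(D\sqrt{M_1})$, uniformly.

Each $R_i$ has mass zero, and $P$ contracts the $L^1$ norm of such measures by
the factor $1-1/L$. With (D2) and $p\le L$, this gives, for $i<j$,
\[
\|R_iP^{j-i}\|_\infty\le CD(1-1/L)^{j-i}\sqrt{M_i}
\le CD\{\varrho(1-1/L)\}^{j-i}\sqrt{M_j}.
\]
Since $E_j=\sum_{i\le j}R_iP^{j-i}$, the induction is complete. By
\eqref{eq:pi0} we may replace $\pi$ by $\pi_0$. The number of turned tickets is
$\sum_j(B_j+M_j)=T$.

It remains to compare the two readings. At each non-terminal node $a$, the
number of turned tickets is $A_j(a)$. This is also the number of starts and
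turned tickets that point to $a$. A walker can therefore never be the first to
need an unturned ticket, because that would require $A_j(a)+1$ arrivals at $a$.

So all $N$ walkers reach $V_{J+1}$, and they use all the $M_J=N$ turned tickets
that point there. At each node of $V_J$ the last turned ticket is one of these,
since $A_J(a)>K_J(a)$. Hence all turned tickets at $V_J$ are used. This requires
every turned ticket that points to $V_J$ to be used. Repeating the argument down
to $V_1$ finishes the proof. \qed

\subsection{Tickets and trajectories (Lemma~\ref{lem:chain})}\label{app:chain}

Put $c_1=1/(2L)$. Before each walker, the chain makes \emph{waiting steps}, which
carry no mark. In the intended process each waiting step releases the next
walker with probability $c_1$. With high probability there are at most $4LN$
such steps, so that all the walkers finish by time $n$. We include this event
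and the conclusion of Lemma~\ref{lem:network} in the good set of
\eqref{eq:chainrule}. We stop as soon as a level has used more than $M_{j-1}$
tickets, or the number of waiting steps exceeds $4LN$.

\emph{(a) From the chain to the tickets.} At a waiting step $x\to y$, release a
walker with probability $c_1/\hat p(y|x)$, from the node $a\in V_1$ drawn with
probability $\ph_a(y)$. While a walker is at a node of level $j$, mark the next
transition at level $j$. Round its endpoint by \eqref{eq:round}, to $V_1$ if
this is one of the first $K_j(a)$ departures from the node $a$, and to $V_{j+1}$
otherwise. Record only the releases, the nodes and the marks.

A waiting step has relative error $n^{-1/6}$. So has the first ticket of a
walker, because the state given the start $a$ has density
$\phb_a\{1+O(n^{-1/6})\}$.

Consider a later ticket, from the node $a$, and let $i$ be the level of the
previous ticket. Condition on the record and on all states before the current
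one. By \eqref{eq:joint}, the current state $x$ has density $\phb_a(1+u)$, with
\[
\int\phb_au=0,\qquad |u|\le C\eps_i\tau_i^{\sigma'} .
\]
The intended law of the ticket corresponds to $u=0$. By \eqref{eq:joint} again,
the density of the ticket given $x$ varies by a factor $1+O(\tau_i^{\sigma'})$ on
the support of $\phb_a$. The relative error is therefore
$\eps_i\tau_i^{2\sigma'}\le\zeta_i$. The squared errors total
\begin{equation}\label{eq:total}
O\Big(Nn^{-1/3}+\sum_jM_j\zeta_j^2\Big),
\end{equation}
which is small.

\emph{(b) From the tickets to the chain.} For each ticket $(a',w)$ used at a node
$a$, draw a state $x$ with density proportional to
$\phb_a(x)\lambda_{a'}(W(x,\cdot,w))$. When a walker reaches $a'\in V_{J+1}$, draw
a state from $\phb_{a'}$. At a waiting step from $x$, go with probability $c_1$
to the first state of the next walker, and otherwise move according to
$\{\hat p(\cdot|x)-c_1\}/(1-c_1)$. After the last walker, move according to
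$\hat p$. This defines a path. Each mark is attached to the transition that
leaves the state drawn for its ticket.

By \eqref{eq:ticket}, given $a\in V_j$, the triple $(x,a',w)$ has density
\begin{equation}\label{eq:triple}
\phb_a(x)\,h'^{\,d}\,F(w)\,\lambda_{a'}\big(W(x,\cdot,w)\big)\,
\{1+\gamma(a,a',w)+O(\zeta_j)\}.
\end{equation}
Define
\[
Z_j(a,x)=\iint F(w)\,W(x,y,w)\,\{1+\gamma(a,y,w)\}\,dy\,dw ,
\]
and $Z_{J+1}=1$. Then $\|Z_j(\cdot,x)-1\|_{\sigma,b_j}\le C\eps_j$, and
$Z_j(x,x)=1$ up to a negligible error. Write $h'^{\,d}=\int\ph_{a'}(y)dy$ in
\eqref{eq:triple} and use \eqref{eq:avg}. This shows that the density of $x$
given $a$ is $\phb_a(x)\{Z_j(a,x)+O(\zeta_j)\}$. In particular, the first state
of a walker has density $1+O(\eps_1)$. Each of the $O(N)$ unmarked steps
therefore has relative error $n^{-1/6}$.

Now consider a marked step from the state $x$. Condition on the states up to
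$x$, on the earlier marks and releases, and on the nodes before the current one.
This determines the current level $j$, but not the current node $a$. Let $i$ be
the level of the previous ticket, with $i=1$ for a walker's first ticket. Apply
\eqref{eq:triple} to the previous and the current ticket. The conditional
density of the next state $y$ and the mark $w$ is proportional to
\[
F(w)\sum_a\ph_a(x)\{1+O(\tau_i^{\sigma'})\}
\sum_{a'}\lambda_{a'}\big(W(x,\cdot,w)\big)\ph_{a'}(y)
\{1+\gamma(a,a',w)\}\,Z(a',y)\,\{1+O(\zeta_i)\}.
\]
Here $Z$ belongs to the level of $a'$. The first error factor comes from the
previous ticket and does not depend on $(y,w)$.

By \eqref{eq:avg} and $Z(y,y)=1$, the inner sum equals
$W(x,y,w)\{1+\gamma(a,y,w)+O(\zeta_i)\}$, whichever level the ticket points to.
Applying \eqref{eq:avg} to the outer sum replaces $a$ by $x$. The conditional
density is therefore $\tilde p(y,w|x)\{1+O(\zeta_i)\}$. Unmarking at $(x,y)$
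gives a step of the chain and a fresh group, with relative error $\zeta_i$. The
squared errors again total \eqref{eq:total}. \qed

\section{Proof of the converse (Theorem~\ref{thm:converse})}\label{app:converse}

We put a prior on $\Sigma_1$, and show that a path simulated from the Poisson
process is less correlated with $p$ than a true trajectory is.

\paragraph{The prior.}
Let the \emph{core} be the concentric closed sub-cube of $[0,1]^{2d}$ with
volume $0.99$. There is a smooth map $\Psi:[0,1]^{2d}\to\R^q$, supported in the
open cube, whose integrals in $x$ and in $y$ vanish identically, and such that
\begin{equation}\label{eq:embed}
|\Psi(z)|\ge c,\qquad|\Psi(z)-\Psi(z')|\ge c\,|z-z'|
\end{equation}
for $z$ in the core and $z'$ in the cube. We use the Euclidean norm on $\R^q$.
To see this, consider sums of products $u(x)v(y)$ of compactly supported smooth
functions with $\int u=\int v=0$. They can have any value and gradient at $z$
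while vanishing at a given $z'\ne z$. By compactness, finitely many of them give
\eqref{eq:embed}.

Choose $\ell$, the inverse of an integer, with
\[
\ell\sim n^{-1/d}\quad(d\le4),\qquad
\ell\sim(1000\,n)^{-1/(2d)}\quad(d\ge5),
\]
and put $\eps=c_2\ell^{s_\star}$. In both cases
\begin{equation}\label{eq:calib}
\eps\,(n^{-1/d}/\ell)^2\asymp n^{-1/2},\qquad
\eps^2=o(n^{-1/2}),\qquad \sqrt n/\eps=O(n).
\end{equation}
Cut $\Omega^2$ into cells of side $\ell$, and let $\Psi_k$ be $\Psi$ rescaled to
cell $k$. With independent uniform $\bm\beta_k\in\{-1,1\}^q$, put
\[
p=1+\eps G,\qquad G=\sum_k\bm\beta_k\cdot\Psi_k .
\]
If $c_2$ is small, then $p\in\Sigma_1$ and $p\le2$. Since $p(\cdot|0)=1$, the
sequence $y_1,y_2,\dots$ is stationary.

Let $N_k$ be the number of Poisson points in cell $k$, and $S_k$ the sum of
$\Psi_k$ over them. Define $N_k'$ and $S_k'$ in the same way for the transitions
$(y_{t-1},y_t)$, $2\le t\le n$, of a path. Put $v=\int|\Psi|^2$ and
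\[
U=n^{-1/2}\Big(\sum_k\bm\beta_k\cdot S_k'-n\eps v\Big).
\]

\paragraph{A true trajectory.}
Given $\bm\beta$, the sum $\sum_k\bm\beta_k\cdot S'_k$ has mean
$(n-1)\eps\int G^2$. Its variance is $O(n)$, because $G$ is bounded and the
chain mixes geometrically. Under the prior, $\int G^2$ has mean $v$ and variance
$O(\ell^{2d})=O(1/n)$. Hence
\begin{equation}\label{eq:true}
\E U\to0,\qquad\E U^2=O(1).
\end{equation}

With probability tending to one, each cube of side $\ell$ in $\Omega$ is visited
at most $B=4n\ell^d+\log^2n$ times, and $\max_kN_k'\le\log^2n$. Stop the chain if
one of these bounds fails. Given the past, the next transition falls in an
occupied cell with probability at most $2\ell^dB\le0.01$. So, with probability
tending to one,
\begin{equation}\label{eq:collisions}
\#\{k:N_k'\ge2\}\le0.1\,n .
\end{equation}

Next, expand $\sum_k|S_k'|^2$ into squares and cross products. The squares sum
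to $nv+O_P(\eps n+\sqrt n)$. Group the cross products by their later transition.
Since $\int\Psi_k\,dy=0$, each such term has conditional mean
$O(\eps\ell^dB)=O(\eps)$ given the past. Its conditional variance is
$O(\ell^dB\log^2n)=O(\log^2n)$. Therefore, by \eqref{eq:calib},
\begin{equation}\label{eq:normchain}
\sum_k|S_k'|^2=nv+O_P(\eps n+\sqrt n\log n)=nv+o_P(\sqrt n/\eps).
\end{equation}

\paragraph{The Poisson process.}
Given $\bm\beta$, the cells are independent and the $N_k$ have bounded means.
Computing means and variances gives
\begin{equation}\label{eq:normpoisson}
\sum_k|S_k|^2=nv+o_P(\sqrt n/\eps),\qquad\sum_kN_k^4=O_P(n).
\end{equation}
Call a point \emph{isolated} if it is alone in its cell, lies in the core, and
its second coordinate is further than $2c_3n^{-1/d}$ from the first coordinate
of every other point. The expected number of points outside the cores is at most
$0.02n$. The expected numbers of ordered pairs that violate the other two
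conditions are at most $0.005n$ and $O(c_3^dn)$. All three counts have variance
$O(n)$. If $c_3$ is small, there are thus at least $0.9n$ isolated points, with
probability tending to one.

The $\bm\beta_k$ are independent a posteriori. The likelihood of $\bm\beta_k$ is
$\prod_i\{1+\eps\bm\beta_k\cdot\Psi_k(z_i)\}$, so its posterior mean is
\begin{equation}\label{eq:postmean}
\eps S_k+O(\eps^2N_k^2).
\end{equation}
This follows by expanding the product when $\eps N_k$ is below a small
constant, and it is trivial otherwise.

\paragraph{A simulated trajectory.}
Suppose that, along a subsequence, some randomisation of the Poisson process
produces a path whose law is within $o(1)$ of $\Cc_p$, uniformly on $\Sigma_1$.
The joint law of $\bm\beta$ and this path is then within $o(1)$ of the true one.
In particular \eqref{eq:collisions} and \eqref{eq:normchain} hold for the
simulated path.

Call a transition a \emph{copy} if it is the only transition in the cell of an
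isolated point, and lies within $c_3n^{-1/d}$ of that point. Two consecutive
transitions share a state, so by the definition of isolation they cannot both be
copies. Hence there are at most $n/2$ copies. By \eqref{eq:collisions}, at least
$0.3n$ isolated points have a cell that contains either no transition, or a
single transition at distance more than $c_3n^{-1/d}$. By \eqref{eq:embed} and
\eqref{eq:calib},
\[
\sum_k|S_k-S_k'|^2\ge c\,n\,(n^{-1/d}/\ell)^2\ge 6c_4\sqrt n/\eps
\]
for some $c_4>0$. Combining this with \eqref{eq:normchain} and
\eqref{eq:normpoisson}, we get, with probability tending to one,
\[
\eps\sum_kS_k\cdot S_k'\le n\eps v-2c_4\sqrt n .
\]

Let $\mathcal F$ be generated by the Poisson process and the simulated path.
The randomisation does not depend on $\bm\beta$, so \eqref{eq:postmean} is also
the mean of $\bm\beta_k$ given $\mathcal F$. By the Cauchy--Schwarz inequality,
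$\eps^2\sum_kN_k^2|S_k'|=O_P(\eps^2n)=o_P(\sqrt n)$. On an event of
$\mathcal F$ whose probability tends to one, we therefore have
\[
\E(U|\mathcal F)\le-c_4,\qquad
\operatorname{Var}(U|\mathcal F)\le\frac qn\sum_k|S_k'|^2\le C .
\]

Let $U_M$ be $U$ clipped to $[-M,M]$, with $M>2c_4$. For the simulated path,
these bounds and Chebyshev's inequality give $\limsup\E U_M\le-c_4+C/M$. For a
true trajectory, \eqref{eq:true} gives $\liminf\E U_M\ge-C/M$. The two
expectations differ by $o(1)$ because $U_M$ is bounded. For large $M$ this is a
contradiction. \qed

\end{document}
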